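# The Complexity of the Index Scheme for Global Optimization with Many Smooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial of the index scheme evaluates the constraints in a fixed order and stops at the first violated one. We study the worst-case number of trials needed to find a feasible point whose value is within $\varepsilon$ of the best value attainable with reserve $\varepsilon$ in all constraints. The objective and the $m$ constraints have $d$ variables and lie in the unit Hölder ball of order $s$, with $d$ and $s$ fixed. For $1\le s\le2$ the optimal order is $\varepsilon^{-d/s}$ for every $m$. For $s>2$ and $m\ge\varepsilon^{-d/2}$ it stays at $\varepsilon^{-d/2}$, both for deterministic methods and for randomized methods that discard the values of satisfied constraints. Randomization and these values together remove the barrier: the optimal order becomes $\varepsilon^{-d/s}\log(1+\min\{m,\varepsilon^{-d/2}\})$ for every $m$. For $d=1$ all these complexities are found for every $m$ up to a factor $\log(1/\varepsilon)$. The gain from randomization is exponential in $d$ for quadratic problems with exponentially many constraints. It is polynomial in $1/\varepsilon$ for a single path constraint of smoothness $s>2$.

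**Key words:** Global optimization, partially defined constraints, index scheme, randomization, complexity.

## 1. Introduction

Consider the problem

$$\min\{g_{m+1}(x):\ x\in D,\ g_j(x)\le0,\ 1\le j\le m\},\qquad D=[0,1]^d,\tag{1}$$

where $m\ge1$ and all the functions may be multiextremal. The function $g_j$ can be evaluated only on the set $Q_j$, where

$$Q_1=D,\qquad Q_{j+1}=\{x\in Q_j:\ g_j(x)\le0\}.$$

The *index* $\nu(x)$ is the largest $j\le m+1$ with $x\in Q_j$. A *trial* at $x$ computes $g_1(x),\dots,g_{\nu(x)}(x)$. We call this list the *long report*, and the pair $(\nu(x),g_{\nu(x)}(x))$ the *short report*.

This is the index scheme of Strongin and Markin [14, 15]. Sergeyev and Markin [12] combined it with local tuning, and their method was developed further in [11, 13]. These methods are deterministic and use short reports. They come with convergence conditions, and their speed is assessed by counting trials on test problems. We ask how many trials are necessary, and how much is lost by stopping at the first violation.

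Let $s\ge1$ and $q=\lceil s\rceil-1$. The class $F^s$ consists of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,q$ are bounded by 1, those of order $q$ being Hölder with exponent $s-q$ and constant 1. We assume that each $g_j$ is the restriction to $Q_j$ of a function from $F^s$, denoted by the same symbol. Such a function $g$ is $\sqrt d$-Lipschitz, and its Taylor polynomial $T_xg$ of degree $q$ satisfies

$$|g(y)-T_xg(y)|\le C|y-x|^s.\tag{2}$$

Positive constants $c,C,C_1,\dots$, and those implied by $\asymp$, depend only on $d$ and $s$. We take $0<\varepsilon\le\varepsilon_0(d,s)$ and write $B(x,r)$ for the open Euclidean ball.

A point $z\in D$ is *$\varepsilon$-reserved* (cf. [15]) if $g_j(z)\le-\varepsilon$ for all $j\le m$. We suppose that such points exist, and denote by $z^*$ one with the least objective value. An *$\varepsilon$-solution* is a point $x\in Q_{m+1}$ with

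$$g_{m+1}(x)\le g_{m+1}(z^*)+\varepsilon .$$

The *complexity* is the least $n$ for which some algorithm returns an $\varepsilon$-solution of every such problem after at most $n$ trials. A randomized algorithm must succeed with probability at least $2/3$. Values are exact, and auxiliary computations are not counted. There are four complexities, since the algorithm may be deterministic or randomized and the reports short or long.

If all functions could be evaluated everywhere, interpolation on a grid of $C\varepsilon^{-d/s}$ points would solve the problem for every $m$. This order is optimal already without constraints, and randomization does not improve it [8, 9]. The index scheme behaves differently. With

$$\mu=\min\{m,\varepsilon^{-d/2}\},$$

we prove the following.

i. If $1\le s\le2$, all four complexities are $\asymp\varepsilon^{-d/s}$.

ii. If $s>2$, the randomized complexity with long reports is $\asymp\varepsilon^{-d/s}\log(1+\mu)$.

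iii. If $s>2$, the other three complexities lie between $c\,\varepsilon^{-d/s}\mu^{1-2/s}$ and $C\varepsilon^{-d/2}$. In particular, they are $\asymp\varepsilon^{-d/2}$ when $m\ge\varepsilon^{-d/2}$.

iv. If $s>2$ and $d=1$, the lower bound in iii is attained up to a factor $C\log(1/\varepsilon)$.

Thus, with many constraints, the worst-case order of a deterministic index method cannot improve with smoothness beyond $s=2$, however the method is tuned. Neither randomization nor long reports alone change this. Together they reduce the price of partially defined constraints to one logarithm, which cannot be removed.

The closest complexity results known to us use other kinds of information. Vinod, Israel and Topcu [16] obtain the order $\varepsilon^{-d/2}$ for constrained problems with Lipschitz gradients, using first-order oracles for the objective and the constraints. Bei, Chen and Zhang [2] study linear programs in which only the number of some violated constraint is reported. Gains from randomization in other optimization problems are studied in [6, 7]. The techniques we borrow are credited where they are used.

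Section 2 presents three algorithms and Section 3 analyzes them. Section 4 contains the lower bounds, Section 5 two examples, and Section 6 concluding remarks.

## 2. Description of the Algorithms

We write $x\preceq y$, and call $x$ at least as good as $y$, if $\nu(x)>\nu(y)$, or if $\nu(x)=\nu(y)=j$ and $g_j(x)\le g_j(y)$. Ties are broken arbitrarily. Each algorithm returns its best trial point, so it succeeds whenever some trial point is an $\varepsilon$-solution.

We use John's theorem [5]: every convex body in $\mathbb R^d$ contains an ellipsoid whose $d$-fold dilation about its center contains the body.

**Algorithm A** (deterministic, short reports). Put $\tau=1/(64d^2)$ and $\theta=1-(4d)^{-d}$. Fix an integer $n_0$ with $\theta^{n_0}<(12d^2)^{-d}$. Fix also a finite set $U$ of unit vectors whose convex hull contains $\{x:|x|^2\le1-\tau\}$. The input is an integer $L\ge1$, and $\ell=2^{-L}$.

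*Step 1.* Divide $D$ into closed cubes of side $\ell$, called cells, and declare them active. For each cell $\Delta$ let $\Delta^+$ be the set of points of $D$ within distance $\ell$ of $\Delta$ in the maximum norm. Set $K_\Delta=\Delta^+$. Execute Steps 2 and 3 for $k=1,\dots,L$.

*Step 2.* For each active cell make the following cut $n_0$ times. Choose affine coordinates in which $K_\Delta$ contains $\{|x|\le1\}$ and lies in $\{|x|\le d\}$. Make trials at the points $u/4$, $u\in U$. If $u/4$ is the worst of them, replace $K_\Delta$ by

$$K_\Delta\cap\{x:\langle x,u\rangle\le1/2\}.$$

*Step 3.* Let $y_\Delta$ be the best trial point generated so far for $\Delta$. In each dyadic cube of side $2^k\ell$, keep active only the $(4d+2)2^{k(d-1)}$ active cells with the best points $y_\Delta$, or all of them if there are fewer.

**Algorithm B** (randomized, long reports, $s>2$). Put $\eta=\varepsilon/10$. Divide $D$ into closed cells of side $\ell$, the largest power of two with $C_2\ell^s\le\eta$, where $C_2$ is from Lemma 2. Thus $\ell^s\asymp\varepsilon$. Each cell $\Delta$ is treated separately.

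Let $X_k$ be the set of lower corners of the $2^{kd}$ dyadic subcubes of $\Delta$ of side $2^{-k}\ell$. For $x\in X_k$ define the stencil

$$S(x)=\{x+h\alpha:\ \alpha\in\mathbb Z_+^d,\ \alpha_1+\dots+\alpha_d\le q\},\qquad h=\frac{\min\{2^{-k}\ell,\eta\}}{dq}.$$

It lies in $\Delta$, and interpolation on it by polynomials of degree at most $q$ is uniquely solvable.

*Step 1.* Set $J=0$ and $k=1$.

*Step 2.* Let $E=\{x\in X_k:\ p_j(x)\le-2\eta,\ 1\le j\le J\}$. If $E$ is empty, go to Step 4. Otherwise draw $x$ uniformly from $E$ and make trials on $S(x)$. Let $J'$ be the least index found in these trials. For $J<j\le J'$ let $p_j$ be the interpolant of $g_j$ on $S(x)$. Set $J=J'$.

*Step 3.* If $J\le m$, go to Step 2. Otherwise make a trial at a minimizer of $p_{m+1}$ over $\{x\in\Delta:\ p_j(x)\le-\eta,\ j\le m\}$, if this set is nonempty, and leave the cell.

*Step 4.* If no $x\in\Delta$ satisfies $p_j(x)\le-9\eta$ for all $j\le J$, leave the cell. Otherwise double $k$ and go to Step 2.

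**Algorithm C** (deterministic, short reports, $d=1$, $s>2$, $m\le\varepsilon^{-1/2}$). Define $w$ by $m^{s-2}w^s=\varepsilon/100$. Divide $[0,1]$ into cells of length $w$, the last possibly shorter, and treat them from left to right. Lists $Y_1,\dots,Y_{m+1}$, initially empty, are shared by all cells.

Divide the current cell into the least number of equal parts of length at most $\varepsilon/4$, and denote this length by $2\delta$. The left ends of the parts are the *candidates*. Initially they form one group. Repeat the following iteration until no candidates remain.

*Step 1.* Take a median $x$ of a nonempty group, remove it, and make trials at $x$ and $x+\delta$. Let $y$ be the worse of these points and $y'$ the other. Put $j=\nu(y)$ and add $y$ to $Y_j$.

*Step 2.* If $j\le m$, remove every candidate $z$ for which no $f\in F^s$ satisfies

$$f=g_j\ \text{ on }Y_j,\qquad f(y')\le f(y),\qquad f(z)\le-\varepsilon/2.\tag{3}$$

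*Step 3.* When $j=m+1$ occurs for the $(q+1)$-th time in the cell, let $p$ be the polynomial of degree at most $q$ interpolating $g_{m+1}$ at these $q+1$ points $y$. Split the candidates into at most $q$ groups along the intervals of monotonicity of $p$. At each later occurrence of $j=m+1$, remove all candidates $z$ with $p(z)\ge p(x)$.

Some comments are in order. Algorithm A only compares trial points. It needs no Lipschitz constants, no value of $s$ and no scaling of the functions. Cuts obtained from comparisons go back to convex minimization [8, 10], and cells are selected by rank in, for example, [1]. Here the selection makes the average cost of a cell bounded.

In Algorithm B one stencil of least index $J$ describes *all* of $g_1,\dots,g_J$ on the whole cell. Every stencil that would stop no later can then be rejected without a trial. This yields the logarithmic record count familiar from pure adaptive search [18] and from Chan's technique [4].

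## 3. Global Convergence and the Number of Trials

We begin with Algorithm A. For a point $y$ of index $j$ introduce the auxiliary function

$$\varphi_y(x)=\max\{g_1(x),\dots,g_{j-1}(x),\ g_j(x)-g_j(y)\}.$$

Since $g_j(y)>0$ when $j\le m$, the definitions give three properties:

(a) $\varphi_y(y)=0$, and $\varphi_y(x)\le0$ if $x\preceq y$;

(b) $\varphi_y\ge\varphi_{y'}$ everywhere if $y\preceq y'$;

(c) $\varphi_y(z^*)\le-\varepsilon$ if $y$ is not an $\varepsilon$-solution.

For $s\le2$ the Taylor polynomials are affine. Applying (2) at a convex combination $\bar x=\sum\lambda_ix_i$ to each function under the maximum, we obtain

$$\varphi_y(\bar x)\le\sum\lambda_i\varphi_y(x_i)+C\sum\lambda_i|x_i-\bar x|^s.\tag{4}$$

**LEMMA 1.** *Let $1\le s\le2$ and $\varepsilon\ge C_1\ell^s$ with $C_1$ sufficiently large. After the $k$-th execution of Step 2 of Algorithm A, every active cell satisfies*

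$$K_\Delta\supseteq\{x\in\Delta^+:\varphi_{y_\Delta}(x)\le-\varepsilon/2\},\qquad \operatorname{vol}K_\Delta<(4^{-k}\ell/d^2)^d.\tag{5}$$

*Proof.* Consider one cut in its own coordinates. Let $y=u/4$ be the worst point and $x$ a removed point. Then $\langle y,x-y\rangle>1/16$ and $|x-y|\le2d$. Hence $x'=y-\tau(x-y)$ satisfies

$$|x'|^2\le\frac1{16}-\frac\tau8+4d^2\tau^2=\frac{1-\tau}{16}.$$

So $x'$ is a convex combination of the trial points of this cut, all of which are at least as good as $y$. Since $y=(x'+\tau x)/(1+\tau)$, property (a) and inequality (4), used in the original coordinates, give

$$0\le\frac{\tau}{1+\tau}\varphi_y(x)+C\ell^s.$$

For large $C_1$ this implies $\varphi_y(x)>-\varepsilon/2$. From this cut on we have $y_\Delta\preceq y$, so (b) proves the inclusion.

In the coordinates of the cut, the ball $B(3u/4,1/4)$ is removed from a body lying in a ball of radius $d$. The volume is therefore multiplied by at most $\theta$. After $kn_0$ cuts it is less than $(3\ell)^d(12d^2)^{-kd}\le(4^{-k}\ell/d^2)^d$. ∎

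**THEOREM 1.** *Algorithm A makes at most $C\ell^{-d}$ trials for every $m$. If $1\le s\le2$ and $\varepsilon\ge C_1\ell^s$ with $C_1$ sufficiently large, it returns an $\varepsilon$-solution. Consequently $C\varepsilon^{-d/\min\{s,2\}}$ trials suffice for every $s\ge1$.*

*Proof.* After stage $k$ at most $(4d+2)2^{-k}\ell^{-d}$ cells are active. An active cell costs $n_0|U|$ trials per stage. Summation gives the first assertion.

Suppose that no trial point is an $\varepsilon$-solution, and let $\Delta$ contain $z^*$. We show that $\Delta$ stays active. Assume that it is dropped at stage $k$, and put $y=y_\Delta$. Then $(4d+2)2^{k(d-1)}$ cells $\Delta'$ of the same dyadic cube have $y_{\Delta'}\preceq y$. Let $H$ be the convex hull of these points $y_{\Delta'}$.

The set $H$ lies in no slab of width $\ell$. Indeed, let $v$ be the unit normal of such a slab, and let $v_1$, say, be its coordinate of largest modulus. Each $y_{\Delta'}$ is within $3\ell/2$ of the center of $\Delta'$ in the maximum norm. The values of $\langle v,\cdot\rangle$ at these centers thus lie in an interval of length

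$$\ell+3\ell\|v\|_1\le4d\ell|v_1|.$$

This allows at most $4d+1$ cells in each of the $2^{k(d-1)}$ rows parallel to the first axis, which is too few. By John's theorem, $H$ therefore contains a ball of radius $\ell/(2d)$.

Put $\lambda=4^{-k}$. Every point $x$ of $(1-\lambda)z^*+\lambda H$ lies in $\Delta^+$, because $\lambda(2^k+1)\ell\le\ell$. By (a), (c) and (4),

$$\varphi_y(x)\le-(1-\lambda)\varepsilon+C(\lambda^s+\lambda)(2^k\ell)^s\le-\tfrac34\varepsilon+C\ell^s\le-\varepsilon/2 .$$

Here we used $1\le s\le2$. By Lemma 1, $K_\Delta$ contains a ball of radius $4^{-k}\ell/(2d)$, and hence a cube of side $4^{-k}\ell/d^2$. This contradicts the volume bound in (5).

Thus $\Delta$ is active at stage $L$, and $\operatorname{vol}K_\Delta<\ell^{3d}$. On the other hand, take $C_1\ge2d$. By (c), (5) and the Lipschitz condition, $K_\Delta$ contains all points of $D$ within $\ell^2$ of $z^*$ in the maximum norm. They have volume at least $\ell^{2d}$, a contradiction.

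For $s>2$, division of all functions by $\sqrt d$ puts them in $F^2$ and does not change the run. This gives the last assertion. ∎

The analysis of Algorithm B needs two lemmas.

**LEMMA 2.** *Let $g\in F^s$, and let $p$ be its interpolant on a stencil $S(x)$ of step $h\le\ell$ in a cell of side $\ell$. Then $|g-p|\le C_2\ell^s$ on the whole cell.*

*Proof.* The polynomial $p-T_xg$ interpolates $g-T_xg$, whose values on $S(x)$ are bounded by $Ch^s$. As a polynomial in $(y-x)/h$ it therefore has coefficients bounded by $Ch^s$. On the cell it is bounded by $Ch^s(\ell/h)^q\le C\ell^s$. It remains to use (2). ∎

Call a cell of Algorithm B *$k$-steep* for $g$ if it contains a point $\xi$ with

$$|g(\xi)|\le\varepsilon,\qquad|\nabla g(\xi)|\ge\frac{2^k\varepsilon}{2\sqrt d\,\ell}.\tag{6}$$

We count such cells by local polynomial approximation, in the manner of Yomdin [17]. We use the Brudnyi–Ganzburg inequality [3]: if $T$ is a polynomial of degree at most $q$ and $\omega$ is a subset of positive measure of a convex body $P$, then

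$$\sup_P|T|\le\Big(\frac{4d\operatorname{vol}P}{\operatorname{vol}\omega}\Big)^q\sup_\omega|T|.\tag{7}$$

**LEMMA 3.** *Let $s>2$ and $g\in F^s$. At most $C2^{-k/(sq)}\ell^{-d}$ cells are $k$-steep for $g$, and none are if $2^k>2d/\varepsilon$.*

*Proof.* The second assertion follows from $|\nabla g|\le\sqrt d$. Let $2^k\le2d/\varepsilon$ and put $\rho=\lceil2^{k/s}\rceil$, so that $\rho\ell\le C$. Cover $D$ by cubes of side $\rho\ell$ that are aligned with the cells and have total volume at most $C$.

Let one of these cubes, $P$, contain a steep cell with its point $\xi$. Put $T=T_\xi g$ and $M=\sup_P|T|$. Equivalence of norms on polynomials gives $|\nabla T|\le CM/(\rho\ell)$ on $P$. Since $\nabla T(\xi)=\nabla g(\xi)$, it follows from (6) that $M\ge c\rho^{s+1}\varepsilon$.

Every steep cell in $P$ has a point at which

$$|T|\le\varepsilon+C(\rho\ell)^s\le C\rho^s\varepsilon\le CM/\rho .$$

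By the gradient bound, $|T|\le CM/\rho$ on that whole cell. By (7), the steep cells fill at most a fraction $C\rho^{-1/q}$ of $P$. Summation over $P$ completes the proof. ∎

**THEOREM 2.** *Let $s>2$. Algorithm B always returns an $\varepsilon$-solution, and its expected number of trials is at most $C\varepsilon^{-d/s}\log(1+\mu)$.*

*Proof.* By Lemma 2, $|g_j-p_j|\le\eta$ on the cell for all $j\le J$. Call the least index on $S(x)$ the *rank* of $x\in X_k$. If $x\in E$, then $g_j(x)\le-\eta$ for $j\le J$, so these constraints hold on all of $S(x)$. Hence every point of $E$ has rank greater than $J$.

Fix $k$ and arrange the $n$ points of $E$ by decreasing rank. If the $i$-th is drawn, at most $i-1$ points remain in $E$. The harmonic numbers, with $H_0=0$, satisfy $H_n=1+n^{-1}\sum_{i=1}^nH_{i-1}$. By induction on $n$, the expected number of draws with this $k$ is at most $H_n\le1+kd\ln2$, whatever happened before.

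Suppose that Step 4 doubles $k$. Then some $x\in\Delta$ has $g_j(x)\le-8\eta$ for all $j\le J$. Take $x'\in X_k$ within $\sqrt d\,2^{-k}\ell$ of $x$. Since $E$ is empty, $g_j(x')>-3\eta$ for some $j\le J\le m$. The segment $[x,x']$ has a part on which $g_j$ passes from $-8\eta$ to $-3\eta$ while staying between these values. The mean value theorem on this part gives (6), so the cell is $k$-steep for $g_j$.

By Lemma 3 the algorithm terminates, and its expected number of trials is at most

$$C\ell^{-d}\Big(1+\sum_kk\min\{1,\,m2^{-k/(sq)}\}\Big),$$

where $k$ runs over the powers of two with $2^k\le2d/\varepsilon$. The whole sum is at most $C\log(1/\varepsilon)$. Moreover, the terms with $k\le2sq\log_2(2m)$ contribute at most $C\log(1+m)$, and the others at most $\sum_kk2^{-k/(2sq)}\le C$. This proves the estimate.

Finally, in a cell containing $z^*$ we have $p_j(z^*)\le-9\eta$ for each constraint already interpolated. That cell is therefore left at Step 3, after a trial at some point $x$. This point is feasible, and

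$$g_{m+1}(x)\le p_{m+1}(z^*)+\eta\le g_{m+1}(z^*)+2\eta.\qquad∎$$

Stopping Algorithm B at three times the bound of Theorem 2 gives success with probability at least $2/3$, by Markov's inequality.

**THEOREM 3.** *Let $d=1$, $s>2$ and $m\le\varepsilon^{-1/2}$. Algorithm C returns an $\varepsilon$-solution after at most $C\varepsilon^{-1/s}m^{1-2/s}\log(1/\varepsilon)$ trials.*

*Proof.* Put $R=mw$ and $\gamma=R^{s-2}$. Then $R\le1$, $\gamma w^2=\varepsilon/100$ and $w^s\le\varepsilon/100$.

Let $e$ be a difference of two functions from $F^s$, or of one such function and a polynomial of degree at most $q$. If $e$ has $q+1$ zeros in an interval of length $\lambda$, then by Rolle's theorem each of $e,e',\dots,e^{(q)}$ vanishes somewhere in it. Hence on that interval

$$|e^{(i)}|\le2\lambda^{s-i},\qquad0\le i\le q.\tag{8}$$

*Correctness.* Take a candidate $z$ within $\varepsilon/4$ of $z^*$. It is an $\varepsilon$-solution. Step 2 cannot remove it, because $f=g_j$ satisfies (3). If Step 1 removes it, it is a trial point. If Step 3 removes it, the current point $x$ is feasible, and (8) gives $g_{m+1}(x)\le g_{m+1}(z)+\varepsilon/25$. Then $x$ is an $\varepsilon$-solution.

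*Iterations in one cell.* Call an iteration *good* if at most half of its group remains, and *bad* otherwise. A cell has at most $C\log(1/\varepsilon)$ good iterations. It has at most $q+1$ bad ones with $j=m+1$, since $p$ is monotone on each group.

A fixed $j\le m$ occurs at most $q+1$ times in a cell. Indeed, after $q+1$ occurrences, (3) and (8) give $g_j(z)\le-\varepsilon/2+\varepsilon/50$ for all remaining candidates. Thus $g_j$ is negative both at $z$ and at $z+\delta$.

In a bad iteration with $j\le m$, candidates remain on both sides of $x$. So (3) holds for some $f$ and some $z$ with $y$ strictly between $y'$ and $z$. Since $f(y)>0$, the function $f$ attains a positive maximum over the segment $[y',z]$ at an interior point $u$. By Taylor's formula there is a point $v$ between $u$ and $z$ such that

$$f'(u)=0,\qquad f''(v)\le-\varepsilon/w^2=-100\gamma.\tag{9}$$

*Cells with bad iterations.* Join the cells into at most $2/R$ blocks of at most $m$ consecutive cells. Fix a block $I$ and an index $j\le m$. List the cells of $I$ that have a bad iteration with this $j$. Drop the first $q+1$ of them, keep every fifth of the rest, and choose one such iteration in each kept cell. This gives $y_t,f_t,u_t,v_t$ for $t=1,2,\dots$, with gaps $b_t=y_t-y_{t-1}\in[4w,R]$.

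The function $f_t-g_j$ has at least $q+1$ zeros in $I$, so its second derivative is bounded by $2\gamma$ there. Its first derivative vanishes between $y_{t-1}$ and $y_t$. By (9),

$$g_j''(v_t)\le-98\gamma,\qquad|g_j'(u_t)|\le3\gamma b_t\quad(t\ge2\text{ in the second inequality}).$$

On $I$ the function $g_j''$ is within $\gamma$ of its Taylor polynomial $T$ of degree $q-2$. The set $\{x\in I:T(x)\le-97\gamma\}$ has at most $q$ components and contains every $v_t$. On this set $g_j''\le-96\gamma$.

If $v_{t-1}$ and $v_{t+2}$ lie in one component, then so does $[u_t,u_{t+1}]$, whose length is at least $b_{t+1}/2$. Therefore

$$48\gamma b_{t+1}\le g_j'(u_t)-g_j'(u_{t+1})\le3\gamma(b_t+b_{t+1}),$$

that is, $b_{t+1}\le b_t/15$. As $R/w=m$, a component contains at most $C\log(1+m)$ points $v_t$.

Summing over blocks and indices, we find at most $C(m/R)\log(1+m)$ bad iterations with $j\le m$. The total number of trials is thus at most $Cw^{-1}\log(1/\varepsilon)$, as claimed. ∎

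## 4. Lower Bounds

We now construct four families of hard problems. The returned point is counted as one additional trial. Unspecified constraints are identically $-1$, and an unspecified objective is zero.

Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to 1 for $|u|\le1/2$ and to 0 for $|u|\ge1$. Put $\psi(u)=(1-|u|^2)\chi(u)$ and $r=C_3\varepsilon^{1/s}$. For $r\le\lambda\le1$ and a $2\lambda$-separated set $Z$ define

$$\Gamma_{Z,\lambda}(x)=\varepsilon\Big[1-2\sum_{z\in Z}\chi\Big(\frac{x-z}\lambda\Big)\Big].$$

This function equals $-\varepsilon$ within $\lambda/2$ of $Z$, and equals $\varepsilon$ at distance $\lambda$ or more from $Z$.

For $s>2$ and a parameter $\kappa\ge4$ put

$$R=r\kappa^{2/s},\qquad w=R/\kappa=r\kappa^{-(1-2/s)},$$

and assume that

$$4w\le r,\qquad R\le1/4.\tag{10}$$

For a $2R$-separated set $Z$ and a subset $Z'\subseteq Z$ of *switched off* points define

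$$g_{Z,Z'}(x)=\varepsilon\Big[1-\kappa^2+\kappa^2\sum_{z\in Z}\psi\Big(\frac{x-z}R\Big)-2\sum_{z\in Z'}\chi\Big(\frac{x-z}r\Big)\Big].$$

**LEMMA 4.** *If $C_3$ is sufficiently large, then $\Gamma_{Z,\lambda}$ and $g=g_{Z,Z'}$ belong to $F^s$. Moreover:*

(a) *$g(x)>0$ exactly when $|x-z|<w$ for some $z\in Z\setminus Z'$, and then $g(x)=\varepsilon(1-|x-z|^2/w^2)$;*

(b) *$g(x)\le-\varepsilon$ if $\operatorname{dist}(x,Z\setminus Z')\ge2w$;*

(c) *$g(x)$ depends only on $Z\cap B(x,R)$ and $Z'\cap B(x,r)$.*

*Proof.* For $\lambda\le1$, a sum of translates of $\lambda^s\chi(x/\lambda)$ or $\lambda^s\psi(x/\lambda)$ with $2\lambda$-separated centers belongs to $CF^s$. Since $\varepsilon=C_3^{-s}r^s$ and $\varepsilon\kappa^2=C_3^{-s}R^s$, the first assertion follows.

On $B(z,R)$, $z\in Z$, we have $g\le\varepsilon(1-|x-z|^2/w^2)$, with equality on $B(z,R/2)$ if $z\notin Z'$. Outside these balls $g=\varepsilon(1-\kappa^2)$. If $z\in Z'$, then $g\le-\varepsilon$ on $B(z,r/2)\supseteq B(z,2w)$. This proves (a) and (b). Assertion (c) follows from the supports. ∎

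**THEOREM 4.** *For $s\ge1$ all four complexities are at least $c\,\varepsilon^{-d/s}$. For $s>2$:*

(a) *the randomized complexity with short reports and the deterministic complexity with long reports are at least $c\,\varepsilon^{-d/s}\mu^{1-2/s}$;*

(b) *the randomized complexity with long reports is at least $c\,\varepsilon^{-d/s}\log(1+\mu)$.*

*Proof.* Let the algorithm make at most $n$ trials. When the problem is drawn at random, it suffices to bound the probability of success for each fixed value of the algorithm's random seed.

**Problem 1.** Take the objective $\Gamma_{\{\zeta\},r}$ with $\zeta$ uniform in $D$. Consider the $n+1$ points generated for the constant objective $\varepsilon$. If none of them lies in $B(\zeta,r)$, the actual run is the same and fails. The probability of success is thus at most $C(n+1)r^d$, which proves the first assertion.

This also proves (a) and (b) when $\mu$ is bounded, so we may assume that $\mu$ exceeds a large constant. We take $\kappa=c_1\mu^{1/d}$ in Problems 2 and 3, and $\kappa=c_1\mu^{1/(2d)}$ in Problem 4, with $c_1$ small. Since $\varepsilon\kappa^2\le c_1^2$ and $\kappa$ is large, (10) holds. In Problems 2 and 3,

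$$w^{-d}\asymp\varepsilon^{-d/s}\mu^{1-2/s}.\tag{11}$$

Let $\Lambda=(w/\sqrt d)\mathbb Z^d$. Every point is within $w/2$ of $\Lambda$. With $t=\lceil2\kappa\sqrt d\rceil$, this lattice splits into $t^d$ classes modulo $t\Lambda$, each $2R$-separated.

**Problem 2** (randomized algorithms, short reports). Here $t^d\le m$. Draw $\zeta$ uniformly from $D$. For each class $Z$ take the constraint $g_{Z,Z'}$ with $Z'=Z\cap B(\zeta,2w)$. By Lemma 4(b), $\zeta$ is $\varepsilon$-reserved.

By Lemma 4(a), a point outside $B(\zeta,3w)$ is infeasible, and its short report is the same as when nothing is switched off. As in Problem 1, the probability of success is at most $C(n+1)w^d$. Now use (11).

**Problem 3** (deterministic algorithms, long reports). Put $b=\lfloor(\kappa/4)^d\rfloor$, so that $b+2\le m$. Choose a set $A$ of at least $cR^{-d}$ points $a$ whose balls $B(a,2R)$ are disjoint and lie in $D$. Define

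$$g_1=\Gamma_{A,R},\qquad g_{i+1}=g_{Z_i,\emptyset}\quad(1\le i\le b),\qquad g_{b+2}=\Gamma_{A',R}.$$

Here $Z_i$ consists of the $i$-th trial point in each ball $B(a,R)$ that receives at least $i$ trials. The set $A'$ consists of those $a$ for which $B(a,R)$ receives fewer than $b$ trials.

The definition is not circular, because each report is determined by the trials made so far:

- A trial outside the balls $B(a,R)$ violates $g_1$.
- The $i$-th trial in a ball, $i\le b$, violates $g_{i+1}$. By Lemma 4(c), the functions $g_1,\dots,g_{i+1}$ on that ball depend only on the first $i$ trials in it.
- After $b$ trials in a ball, all the functions are determined on it, and $g_{b+2}=\varepsilon$ there.

In particular, all $n+1$ points are infeasible.

If $n+1<b|A|$, there is some $a\in A'$. Fewer than $b$ balls of radius $2w$ cannot cover $B(a,R/2)$, since $b(2w)^d\le(R/2)^d$. So $B(a,R/2)$ contains a point at distance at least $2w$ from all the sets $Z_i$. This point is $\varepsilon$-reserved, and the algorithm has failed. Hence $n+1\ge b|A|\ge cw^{-d}$, which completes (a).

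**Problem 4** (randomized algorithms, long reports). Put $k=\lfloor\log_4(r/(2w))\rfloor$. Then $k\asymp\log\mu$ and $kt^d+1\le m$. Choose a set $A$ of at least $cr^{-d}$ points $a$ whose balls $B(a,2r)$ are disjoint and lie in $D$.

For each $a$ draw $k$ independent fair signs. Starting from $B_{a,0}=B(a,r)$, define nested balls by

$$B_{a,i-1}=B(v,\rho)\ \Longrightarrow\ B_{a,i}=B(v\pm\rho e_1/2,\ \rho/4),$$

where $e_1$ is the first unit vector and the $i$-th sign is used. All radii are at least $2w$. The two possible balls at any step are at least $4w$ apart.

The constraints come in $k$ consecutive layers. Layer $i$ consists of the functions $g_{Z,Z'}$ for all classes $Z$, with $Z'=Z\cap\bigcup_aB_{a,i}$. They are followed by the constraint $\Gamma_{\{a^*\},2r}$, where $a^*$ is uniform in $A$ and independent of the signs. The center of $B_{a^*,k}$ is $\varepsilon$-reserved.

A point outside all the balls $B(a,2r)$ fails in the first layer, and its report does not depend on the random choices. For a trial at $x\in B(a,2r)$ we give the algorithm extra information. We disclose the signs of $a$ in order, stopping at the first $i$ with $\operatorname{dist}(x,B_{a,i})\ge w$, or after all $k$ signs. Once all $k$ signs are disclosed, we call $a$ *opened* and also tell whether $a=a^*$.

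This information determines the long report. Indeed, if $\operatorname{dist}(x,B_{a,i})\ge w$, the lattice point nearest to $x$ is not switched off in layer $i$. So $x$ fails in that layer or earlier, and Lemma 4(c) applies. The same argument shows that success requires opening $a^*$.

Consider the run in which the answer is always "$a\ne a^*$". It is independent of $a^*$, and it agrees with the true run until $a^*$ is opened. Each newly disclosed sign ends the disclosure with probability at least $1/2$. A trial therefore discloses at most two new signs on average, and the expected number of opened points is at most $2(n+1)/k$. The probability of success is at most $2(n+1)/(k|A|)$. Hence $n+1\ge ckr^{-d}$, which proves (b). ∎

A long report contains the short one, and a deterministic algorithm is a special randomized one. Theorems 1–4 therefore give assertions i–iv of the Introduction. In iv, the case $m>\varepsilon^{-1/2}$ is covered by Theorem 1.

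## 5. Two Examples

In the first example the dimension varies and all constants are absolute.

**COROLLARY 1.** *Let $\varepsilon\le1/2$. Consider problems (1) with an $\varepsilon$-reserved point in which all functions are polynomials of degree at most two, with gradients of norm at most 1 on $D$.*

(a) *With long reports, $O(d^3\log(d/\varepsilon))$ expected trials suffice for every $m$.*

(b) *A deterministic algorithm needs at least $\min\{m,(154\varepsilon)^{-d/2}\}-1$ trials.*

(c) *If $m$ is sufficiently large in terms of $d$ and $\varepsilon$, a randomized algorithm with short reports needs at least $\frac23(154\varepsilon)^{-d/2}-1$ trials.*

*Proof.* Run Algorithm B with $q=2$ and the single cell $D$. Interpolation is exact. Once $\sqrt d\,2^{-k}\le\eta$, the set $E$ always contains a grid point near $z^*$, so $k$ is not doubled again. By the record count in Theorem 2 there are $O(d\log(d/\varepsilon))$ draws on average. Each costs $(d+1)(d+2)/2$ trials. This proves (a).

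For the lower bounds put $w^2=\sqrt d\,\varepsilon$ and use the constraints

$$\frac{w^2-|x-z|^2}{2\sqrt d},\qquad z\in D.$$

Such a constraint is violated exactly on $B(z,w)$ and is below $-\varepsilon$ outside $B(z,2w)$. A ball of radius $3w$ has volume at most $(2\pi e/d)^{d/2}(3w)^d\le(154\varepsilon)^{d/2}$.

For (b), center the $i$-th constraint at the $i$-th trial point. The $i$-th report involves only the first $i$ constraints, and all trials are infeasible. With fewer than $\min\{m,(154\varepsilon)^{-d/2}\}$ points, an $\varepsilon$-reserved point remains.

For (c), take the centers from a finite $w/2$-net of $D$. Replace by $-1$ the constraints centered within $2w$ of a uniformly random point $\zeta$, and argue as in Problem 2. ∎

The second example has only one constraint function. Let $G(x,t)$ belong to $F^s$ on $\mathbb R^{d+1}$, and require $G(x,t)\le0$ for $0\le t\le1$. A trial is a simulation that is aborted at the first violation. It reports $G(x,\cdot)$ up to the time $\inf\{t:G(x,t)>0\}$. If there is no violation, it reports the whole trajectory and the objective, which belongs to $F^s$ on $\mathbb R^d$. A point is $\varepsilon$-reserved if $G(x,t)\le-\varepsilon$ for all $t\in[0,1]$.

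**COROLLARY 2.** *Let $s>2$. For this problem the randomized complexity is at most $C\varepsilon^{-d/s}\log(1/\varepsilon)$. The deterministic complexity is at least $c\,\varepsilon^{-d(d+1)/(ds+2)}$, and this exponent exceeds $d/s$.*

*Proof.* Take times $0=t_1<\dots<t_m=1$ with steps at most $\varepsilon/2$, and put $g_j=G(\cdot,t_j)+\varepsilon/2$. If $g_1(x),\dots,g_{j-1}(x)\le0$, the simulation reaches $t_j$, so it supplies the long report. An $\varepsilon/2$-solution of this finite problem is an $\varepsilon$-solution of the original one. Theorem 2, applied to the functions divided by 2, gives the upper bound.

For the lower bound take Problem 3 with $m=\lfloor c\,\varepsilon^{-d/(ds+2)}\rfloor$. Then $\mu=m$ and $R\asymp(\varepsilon m^{2/d})^{1/s}$, so $2Rm\le1$ if $c$ is small. With the one-dimensional $\chi$, put

$$G(x,t)=-\varepsilon+\sum_{j=1}^{b+2}\chi\Big(\frac{t-(2j-1)R}{R}\Big)\,\big(g_j(x)+\varepsilon\big).$$

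The terms occupy disjoint time intervals. Each is $R^s$ times a function of $(x,t)/R$ with uniformly bounded derivatives up to order $q+1$. So $G/C\in F^s$, and this rescaling changes $\varepsilon$ only by a constant factor.

The feasible points and the $\varepsilon$-reserved points are those of Problem 3. The aborted trajectory is determined by the long report of that problem. Hence at least $c\,\varepsilon^{-d/s}m^{1-2/s}\asymp\varepsilon^{-d(d+1)/(ds+2)}$ trials are needed. Finally, $d(d+1)/(ds+2)>d/s$ is equivalent to $s>2$. ∎

## 6. Conclusions

For Hölder smoothness $1\le s\le2$, stopping at the first violated constraint costs only a constant factor in the worst-case number of trials, whatever the number of constraints. For $s>2$ it costs a factor of order at least $\mu^{1-2/s}$, unless the method both randomizes and keeps the values of satisfied constraints. With both, the factor has exact order $\log(1+\mu)$.

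These are worst-case results, so they do not conflict with the acceleration that local tuning gives on particular problems. The algorithms were designed to establish the orders. Their constants are large, and they have not been tested numerically.

Two questions remain open for the three complexities in assertion iii when $m$ is much smaller than $\varepsilon^{-d/2}$. We have not determined their exact dependence on $m$ for $d\ge2$, nor whether the logarithm in Theorem 3 is needed for $d=1$.

## References

1. Bartlett, P.L., Gabillon, V. and Valko, M. (2019), A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption, *Proc. ALT*; arXiv:1810.00997.
2. Bei, X., Chen, N. and Zhang, S. (2013), Solving linear programming with constraints unknown, arXiv:1304.1247.
3. Brudnyi, Yu.A. and Ganzburg, M.I. (1973), On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.* 7, 345–356.
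4. Chan, T.M. (1999), Geometric applications of a randomized optimization technique, *Discrete Comput. Geom.* 22, 547–567.
5. John, F. (1948), Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*, Interscience, 187–204.
6. Kornowski, G. (2026), The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837.
7. Krieg, D. (2026), Randomized versus deterministic optimization for convex and symmetric input classes, arXiv:2611.37642.
8. Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.
9. Novak, E. (1988), *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer.
10. Protasov, V.Yu. (1996), Algorithms for approximate calculation of the minimum of a convex function from its values, *Math. Notes* 59, 69–74.
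11. Sergeyev, Ya.D., Kvasov, D.E. and Khalaf, F.M.H. (2007), A one-dimensional local tuning algorithm for solving GO problems with partially defined constraints, *Optim. Lett.* 1, 85–99.
12. Sergeyev, Ya.D. and Markin, D.L. (1995), An algorithm for solving global optimization problems with nonlinear constraints, *J. Global Optim.* 7, 407–419.
13. Sergeyev, Ya.D., Pugliese, P. and Famularo, D. (2003), Index information algorithm with local tuning for solving multidimensional global optimization problems with multiextremal constraints, *Math. Program.* 96, 489–512.
14. Strongin, R.G. and Markin, D.L. (1986), Minimization of multiextremal functions with nonconvex constraints, *Cybernetics* 22, 486–493.
15. Strongin, R.G. and Sergeyev, Ya.D. (2000), *Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms*, Kluwer.
16. Vinod, A.P., Israel, A. and Topcu, U. (2020), Constrained, global optimization of functions with Lipschitz continuous gradients, arXiv:2011.08997.
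17. Yomdin, Y. (1983), The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* 264, 495–515.
18. Zabinsky, Z.B. and Smith, R.L. (1992), Pure adaptive search in global optimization, *Math. Program.* 53, 323–338.
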